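\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Steklov Trajectories and Global Minimization\\ Beyond Quartic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\sf Ar{\i}kan, Burachik and Kaya proved that the trajectory of stationary points of the Steklov regularization of a monic quartic polynomial leads to a global minimizer. We prove that this trajectory, continued through its singular points by a simple rule, leads to a global minimizer of every univariate coercive piecewise monotone function. This covers monic polynomials of every even degree and all coercive real-analytic functions, with no genericity assumption. For polynomials we give an explicit starting parameter, a bound on the length of the trajectory, and the exact maximum number of its arcs. We also show that the continuation is needed in every even degree from six on. Finally, we determine which smoothing kernels have the same property. In one variable, a kernel works for all polynomials of even degree $n\ge4$ if and only if its first $n-1$ moments are those of a uniform distribution. In several variables no kernel works, even for quartics.}
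\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Global optimization, Steklov regularization, trajectory methods, continuation, mountain climbing theorem, smoothing kernels.}
\end{verse}

\section{Introduction}

Averaging a function over a moving window suppresses its oscillations, and a wide window may leave only one local minimizer. For a continuous $f:\R\to\R$, the average $\mu(x,t)$ of $f$ over $[x-t,x+t]$ is called the Steklov function. Ar{\i}kan, Burachik and Kaya~\cite{ABK} based a method of global optimization on it. They choose $t_0$ so that $\mu(\cdot,t_0)$ is convex, compute its minimizer $x_0$, and solve
\begin{equation}\label{oldODE}
\frac{dx}{dt}=-\frac{\mu_{tx}(x,t)}{\mu_{xx}(x,t)},\qquad x(t_0)=x_0,
\end{equation}
down to $t=0$. We call this the {\em monotone method}, since $t$ only decreases. Their main theorem \cite[Theorem~3]{ABK} says that it yields the global minimizer of $x^4+c_2x^2+c_1x+c_0$ when $c_2<0$ and $c_1\ne0$. The proof rests on a comparison of curvatures which is special to quartics. For random polynomials of degrees 6 to 20 they report failure rates of 1 to 7 per cent, counting together breakdown of the solver and convergence to a wrong minimizer.

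The earlier trajectory method of Zhu, Zhao and Liu~\cite{ZZL}, which uses quadratic regularization, can fail even for quartics~\cite{ABK15}. Burachik and Kaya~\cite{BK} extended the Steklov method to quartics in several variables and gave a counterexample to its convergence in two variables. Wang~\cite{Wang} replaced the window by the heat kernel, recovered the quartic result, and studied conditions for success and failure in higher degree. For Gaussian smoothing there are also bounds on the quality of the endpoint~\cite{MF} and results on branches near $t=0$~\cite{Jo}. As far as we know, none of these methods has been shown to reach a global minimizer of all monic polynomials of any fixed even degree greater than four.

In this paper we remove the restriction on the degree. Algorithm~\ref{algo} follows the same curve $\mu_x=0$ as \eqref{oldODE}, but lets $t$ increase where the curve turns back. Our main result, Theorem~\ref{main}, states that it reaches a global minimizer of every coercive function with finitely many local extremizers in each bounded interval. The function need only be continuous, and it may have several global minimizers. For $C^2$ functions with distinct critical values, the trajectory is one orbit of an autonomous system (Theorem~\ref{flow} and Corollary~\ref{tilt}). Theorem~\ref{poly} gives quantitative bounds for polynomials.

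Two further results explain the failures of the monotone method. By Theorem~\ref{bracket}, it cannot converge to a wrong point as long as the denominator in \eqref{oldODE} does not vanish. By Theorem~\ref{fold}, it breaks down on an open set of polynomials in each even degree $n\ge6$, for every convexifying $t_0$. Thus \cite[Theorem~3]{ABK} cannot be extended without changing the method. Lastly, Theorem~\ref{kernel} classifies the kernels that can replace the uniform one. In degree four every symmetric kernel on $\R$ will do, but only the uniform kernel works in all degrees.

Several of our tools are borrowed. The equation $\mu_x=0$ says that $f$ has equal values at the two ends of the window. This links it to the mountain climbing problem, in which two climbers must stay at equal heights \cite{Homma,Whittaker,GPY,Keleti}. The pairing of arcs in Lemma~\ref{switch} is the classical argument for that problem, and the quadratic order of the number of arcs is familiar for polygonal mountains~\cite{GPY}. A version for Morse functions on a circle is used for a geometric purpose in~\cite{AMM}. Ma~\cite{Ma} used the zero of a difference quotient with a fixed step to locate a global extremum. Passing turning points by a change of parameter is standard in numerical continuation~\cite{AG}, as is the use of Sard's theorem~\cite{CMY}.

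Section~2 describes the starting points of the trajectory. Section~3 presents the algorithm and proves its convergence. Section~4 treats polynomials, and Section~5 other regularizations. Section~6 contains examples.

\section{Steklov Regularization}

Until Section~5, $f:\R\to\R$ is continuous and {\em coercive}, by which we mean that $f(x)\to\infty$ as $|x|\to\infty$. This is weaker than the superlinear growth required in~\cite{ABK}. We identify a point $(x,t)$, $t\ge0$, with the {\em window} $[a,b]$, where
\[
a=x-t,\qquad b=x+t.
\]
For $t>0$, the {\em Steklov function} of $f$ is $\mu(x,t):=\frac1{2t}\int_a^b f(y)\,dy$. Differentiation gives
\begin{equation}\label{derivs}
\mu_x=\frac{f(b)-f(a)}{2t},\qquad
\mu_{xx}=\frac{f'(b)-f'(a)}{2t},\qquad
\mu_{tx}=\frac{f'(b)+f'(a)}{2t}-\frac{\mu_x}{t},
\end{equation}
where the last two formulas require $f\in C^1$. Put
\[
\Sigma:=\{(x,t): t\ge0,\ f(a)=f(b)\}.
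\]
In the half-plane $t>0$, this is the zero set of $\mu_x$. The common value $f(a)=f(b)$ is the {\em level} of a window in $\Sigma$.

\begin{definition}
A point $(x_0,t_0)\in\Sigma$ with $t_0>0$ and window $[a_0,b_0]$ is an {\em entrance} if one of the following holds.
\begin{itemize}
\item[(E1)] $x_0$ is the only zero of $\mu_x(\cdot,t_0)$.
\item[(E2)] $f(y)>f(a_0)$ for every $y\notin[a_0,b_0]$.
\end{itemize}
We set $Q:=\{t\ge t_0\}$ in case (E1), and $Q:=\{a\le a_0,\ b\ge b_0\}$ in case (E2). If both hold, either choice may be made.
\end{definition}

The minimizer of a strictly convex $\mu(\cdot,t_0)$, which is the starting point in~\cite{ABK}, satisfies (E1). Entrances of type (E2) exist even when $f$ cannot be convexified: take the convex hull of $\{f\le h\}$ for any $h>\min f$.

\begin{lemma}[Entrances]\label{entrance}
Let $(x_0,t_0)$ be an entrance and $x^*$ a global minimizer of $f$. Then
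\begin{itemize}
\item[(a)] $x^*\in[a_0,b_0]$;
\item[(b)] $\Sigma\cap\partial Q=\{(x_0,t_0)\}$;
\item[(c)] the windows in $\Sigma\setminus Q$ that contain $x^*$ form a bounded set.
\end{itemize}
\end{lemma}
\begin{proof}
Assume (E1). By \eqref{derivs}, $\mu_x(x^*-t_0,t_0)\le0\le\mu_x(x^*+t_0,t_0)$. Hence the only zero $x_0$ satisfies $|x_0-x^*|\le t_0$, which is (a). Part (b) restates (E1). The windows in (c) satisfy $|x-x^*|\le t<t_0$.

Assume (E2). Part (a) is immediate. A window in $\partial Q$ contains $[a_0,b_0]$ and shares an end with it. If it lies in $\Sigma$, then (E2) forces the other ends to agree as well. A window in (c) has at least one end in $[a_0,b_0]$. Its level is thus at most $\max_{[a_0,b_0]}f$, and coercivity bounds both ends.
\end{proof}

For a polynomial, a convexifying $t_0$ can be read from the coefficients.

\begin{proposition}[Convexification of Polynomials]\label{convex}
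Let $f(x)=x^n+c_{n-1}x^{n-1}+\dots+c_0$, with $n\ge4$ even, and let $\rho:=\max_{1\le k\le n-2}|c_{n-k}|^{1/k}$. If $t>2\sqrt3\,\rho$, then $\mu_{xx}(x,t)>0$ for all $x$.
\end{proposition}
\begin{proof}
Let $Y$ be uniformly distributed on $[x-t,x+t]$ and put $L:=(\Ex\,Y^{n-2})^{1/(n-2)}$. By H\"older's inequality, $\Ex|Y|^j\le L^j$ for $0\le j\le n-2$. In particular $L\ge(\Ex\,Y^2)^{1/2}\ge t/\sqrt3>2\rho$. Therefore
\[
\mu_{xx}(x,t)=\Ex f''(Y)\ge n(n-1)L^{n-2}\Big(1-\sum_{k=1}^{n-2}(\rho/L)^k\Big)>0.\qedhere
\]
\end{proof}

\section{A Trajectory Method with Turning Points}

We first show that a window moving in $\Sigma$ does not lose the global minimizer. The result applies to every solution of \eqref{oldODE} on $(0,t_0]$ that starts at an entrance and has a nonvanishing denominator, because $\mu_x$ is constant along such a solution.

\begin{theorem}[Bracketing]\label{bracket}
Let $x:(0,t_0]\to\R$ be continuous, with $\mu_x(x(t),t)=0$, and let $(x(t_0),t_0)$ be an entrance. Assume either that $f$ has a unique global minimizer, or that $f\in C^1$ and $\mu_{xx}(x(t),t)\ne0$ on $(0,t_0]$. Then $f$ has a unique global minimizer $x^*$, and
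\[
|x(t)-x^*|<t\qquad\text{for all }t\in(0,t_0].
\]
\end{theorem}
\begin{proof}
Let $x^*$ be any global minimizer. If $|x(t)-x^*|=t$ for some $t>0$, then one end of the window is $x^*$, so both ends are global minimizers. This contradicts the first assumption. It also contradicts the second, since $f'(a)=f'(b)=0$ gives $\mu_{xx}=0$. Thus $|x(t)-x^*|-t$ never vanishes, and it is negative by Lemma~\ref{entrance}(a). Every global minimizer therefore equals $\lim_{t\to0}x(t)$.
\end{proof}

It remains to find a way of reaching $t=0$ in all cases.

\subsection{An algorithm for global optimization}

Let $\cE$ be the set of local minimizers and local maximizers of $f$. We call $f$ {\em piecewise monotone} if $\cE$ has finitely many points in each bounded interval. Every coercive real-analytic function has this property. The closures of the components of $\R\setminus\cE$ are then called {\em laps}. On each lap $I$ the function $f$ is strictly monotone. We put $\sigma(I)=1$ if it increases and $\sigma(I)=-1$ if it decreases. Adjacent laps have opposite signs.

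\begin{definition}\label{arcs}
Let $I\ne J$ be laps, with $I$ to the left of $J$, such that the interval $f(I)\cap f(J)$ has more than one point. The associated {\em arc} is
\[
A(I,J):=\{[a,b]\in\Sigma: a\in I,\ b\in J\}.
\]
The level maps it homeomorphically onto $f(I)\cap f(J)$. We orient it so that the level moves in the direction $\sigma(I)\sigma(J)$. Equivalently, $a$ moves in the direction $\sigma(J)$ and $b$ in the direction $\sigma(I)$.
\end{definition}

An arc is compact unless both $I$ and $J$ are unbounded, in which case its level decreases from $+\infty$. So every arc has a last point, and every bounded arc has a first point. At such an endpoint the level is an endpoint of $f(I)$ or of $f(J)$, and hence $a\in\cE$ or $b\in\cE$. At an endpoint with $a<b$ we define the following operation.
\begin{quote}
{\em Switch.} If $a\in\cE$, replace $I$ by the other lap containing $a$. Otherwise, replace $J$ by the other lap containing $b$.
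\end{quote}
In words, the end that has reached an extremizer passes through it, while the other end turns back. If both ends reach extremizers together, the left end has priority.

\begin{algorithm}\label{algo}\
\begin{description}
\item[Step 1] Choose an entrance with $a_0,b_0\notin\cE$. Let $I$ and $J$ be the laps containing $a_0$ and $b_0$.
\item[Step 2] Follow $A(I,J)$ to its last point $(x,t)$. If $t>0$, switch and repeat Step~2.
\item[Step 3] Return $x$.
\end{description}
\end{algorithm}

Step~1 is always possible, for instance with the convex hull of $\{f\le h\}$, where $h>\min f$ lies outside the countable set $f(\cE)$. Since $a_0$ and $b_0$ are interior to their laps, $A(I,J)$ is an arc, and it is the only arc through the entrance.

\subsection{Well-definedness of Algorithm~\ref{algo}}

Let $x^*$ be the {\em largest} global minimizer of $f$. We say that $A(I,J)$ {\em straddles} $x^*$ if $I\subset(-\infty,x^*]$ and $J\subset[x^*,\infty)$. Let $I^*$ and $J^*$ be the laps immediately to the left and right of $x^*$, and put $A^*:=A(I^*,J^*)$.

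\begin{lemma}[Switching]\label{switch}
Let $f$ be piecewise monotone, and let $w=[a,b]$, $a<b$, be an endpoint of an arc $A$.
\begin{itemize}
\item[(a)] Switching at $w$ produces an arc $A'$. If $w$ is the last point of $A$, it is the first point of $A'$; if it is the first point of $A$, it is the last point of $A'$. Switching $A'$ at $w$ gives back $A$.
\item[(b)] If $A$ straddles $x^*$, so does $A'$.
\item[(c)] The only straddling arc with a point on $t=0$ is $A^*$. This point is $(x^*,0)$, and it is the last point of $A^*$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $A=A(I,J)$ and $h=f(a)$. Suppose that $a\in\cE$, and let $I'$ be the other lap containing $a$. The intervals $f(I)$ and $f(I')$ both end at $h$ and lie on the same side of it. As $A$ is an arc, $f(J)$ contains a one-sided neighbourhood of $h$ on that side. So $f(I')\cap f(J)$ has more than one point, ends at $h$, and lies on the same side of $h$ as $f(I)\cap f(J)$. Since $a<b$ and $f(a)=f(b)$, the lap $I'$ differs from $J$ and lies to its left. Thus $A'=A(I',J)$ is an arc with endpoint $w$. Because $\sigma(I')=-\sigma(I)$, the level moves in opposite directions on $A$ and $A'$. This gives the assertion on first and last points, and a second switch restores $I$. If $a\notin\cE$, the same argument applies to $b$ and $J$.

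(b) The property could be lost only if $I$ were replaced at $a=x^*$, or $J$ at $b=x^*$. In the first case, $b$ would be a global minimizer larger than $x^*$. In the second case, $a$ would be a global minimizer. Then $a\in\cE$, so the switch replaces $I$ and not $J$.

(c) On a straddling arc $a\le x^*\le b$. Hence $a=b$ forces $a=b=x^*$, $I=I^*$ and $J=J^*$. Since $\sigma(I^*)\sigma(J^*)=-1$, the level on $A^*$ decreases to $\min f$.
\end{proof}

\begin{theorem}[Convergence to a Global Minimizer]\label{main}
Let $f$ be continuous, coercive and piecewise monotone. For every choice in Step~1, Algorithm~\ref{algo} stops after finitely many arcs and returns the largest global minimizer $x^*$ of $f$. The arcs used are distinct and straddle $x^*$. In particular, $|x-x^*|\le t$ along the whole trajectory.
\end{theorem}
\begin{proof}
We construct the trajectory backwards. Put $A_0:=A^*$. Suppose that a straddling arc $A_k$ has been defined. If it is unbounded, stop. Otherwise its first point has $t>0$ by Lemma~\ref{switch}(c), and we let $A_{k+1}$ be the result of switching there. By Lemma~\ref{switch}(a) and (b), $A_{k+1}$ straddles $x^*$, and Step~2 leads from $A_{k+1}$ to $A_k$.

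These arcs are distinct. Indeed, if $A_i=A_j$ with $i<j$, then $i$ applications of Step~2 give $A_0=A_{j-i}$. This is impossible, as the last point of $A_0$ has $t=0$ and that of $A_{j-i}$ has $t>0$.

The union $\Gamma$ of the $A_k$ is a connected subset of $\Sigma$, and all its windows contain $x^*$. It is unbounded. This is clear if the construction stops. Otherwise it follows because a bounded set meets only finitely many arcs. By Lemma~\ref{entrance}(c), $\Gamma$ meets $Q$. It also contains $(x^*,0)\notin Q$, so it meets $\partial Q$. By Lemma~\ref{entrance}(b), it contains the entrance. The arc selected in Step~1 is therefore some $A_k$. The algorithm runs through $A_k,\dots,A_0$ and stops at $(x^*,0)$.
\end{proof}

\subsection{A differential equation for the trajectory}

For $f\in C^2$, clearing the denominator in \eqref{oldODE} gives an autonomous system with a $C^1$ right-hand side in the half-plane $t>0$:
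\begin{equation}\label{newODE}
\dot x=\mu_{tx}(x,t),\qquad \dot t=-\mu_{xx}(x,t).
\end{equation}
The dot denotes differentiation with respect to a new parameter $s$. The function $\mu_x$ is constant along solutions. On $\Sigma$, by \eqref{derivs}, the system reads
\begin{equation}\label{ends}
\dot a=f'(b)/t,\qquad \dot b=f'(a)/t,
\end{equation}
which agrees with the orientation in Definition~\ref{arcs}. The next result shows that, when the critical values of $f$ are distinct, no switch needs to be detected. It does not require piecewise monotonicity.

\begin{theorem}[A Single Orbit]\label{flow}
Let $f\in C^2$ be coercive and take different values at different critical points. Let $(x_0,t_0)$ be an entrance which satisfies either {\rm(E1)} and $\mu_{xx}(x_0,t_0)>0$, or {\rm(E2)} and $f'(a_0)<0<f'(b_0)$. Then the maximal forward solution $\gamma:[0,S)\to\R\times(0,\infty)$ of \eqref{newODE} with $\gamma(0)=(x_0,t_0)$ tends to $(x^*,0)$ as $s\to S$, where $x^*$ is the global minimizer of $f$. If $f''(x^*)>0$, then $S<\infty$.
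\end{theorem}
\begin{proof}
The global minimizer is unique by hypothesis, so it is not an end of any window in $\Sigma\cap\{t>0\}$. The solution stays in $\Sigma$. By Lemma~\ref{entrance}(a) and continuity, it satisfies $|x-x^*|<t$.

By the sign conditions and \eqref{newODE}--\eqref{ends}, a solution passing through the entrance is in $Q$ just before the passage and outside $Q$ just after it. A first return of $\gamma$ to $Q$ would take place at the entrance, by Lemma~\ref{entrance}(b), and would thus be preceded by points of $Q$. Hence $\gamma(s)\notin Q$ for all $s>0$. In particular $\gamma$ is not periodic, and it is bounded by Lemma~\ref{entrance}(c).

Suppose that $t(s)\not\to0$. Then $\gamma(s_k)\to w\in\Sigma\cap\{t>0\}$ for some $s_k\to S$. By \eqref{ends} and the hypothesis on $f$, the vector field does not vanish at $w$, so neither does $\nabla\mu_x$. Near $w$ the set $\Sigma$ is therefore a single regular curve, namely a piece of the solution $\gamma_w$ with $\gamma_w(0)=w$. Thus $\gamma(s_k)=\gamma_w(r_k)$ for large $k$, with $r_k\to0$. If $S<\infty$, this extends $\gamma$ beyond $S$. If $S=\infty$, then $\gamma(s_k-r_k)=w$ for all large $k$, so $\gamma$ is periodic. Both are impossible. Hence $t(s)\to0$, and $x(s)\to x^*$.

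Finally, $\mu_{xx}$ is the mean of $f''$ over the window, so $\dot t\to-f''(x^*)$. If this limit is negative, $S$ must be finite.
\end{proof}

The hypothesis on critical values can be dropped if the starting point is allowed to be inexact. The following applies to all $C^2$ functions covered by the convexification theorem \cite[Theorem~1]{ABK}.

\begin{corollary}[Almost Every Starting Point]\label{tilt}
Let $f\in C^2$ satisfy $f(x)/|x|\to\infty$ as $|x|\to\infty$. Assume that $\mu_{xx}(\cdot,t_0)>0$ on $\R$, and let $x_0$ minimize $\mu(\cdot,t_0)$. For almost every $y\in\R$, the solution of \eqref{newODE} starting at $(y,t_0)$ tends to $(z,0)$, where $z$ is the global minimizer of $f(x)-\varepsilon x$ and $\varepsilon:=\mu_x(y,t_0)$. Moreover,
\[
f(z)-\min f\le|\varepsilon|\,(2t_0+|y-x_0|).
\]
\end{corollary}
\begin{proof}
The function $f_\varepsilon(x):=f(x)-\varepsilon x$ is coercive and has Steklov function $\mu-\varepsilon x$. So it gives the same system \eqref{newODE}, and $(y,t_0)$ is an entrance of type (E1) for it. If $f_\varepsilon$ has two critical points with the same value, then \eqref{derivs}, applied to $f_\varepsilon$, shows that $\varepsilon$ is a critical value of $\mu_x$. Since $\mu_x$ is a $C^2$ function of two variables, such $\varepsilon$ form a null set by Sard's theorem. The corresponding $y$ also form a null set, because $\mu_x(\cdot,t_0)$ is a diffeomorphism onto its image. For all other $y$, apply Theorem~\ref{flow} to $f_\varepsilon$. If $x^*$ minimizes $f$, then $f(z)-f(x^*)\le\varepsilon(z-x^*)$. The estimate follows since $|z-y|\le t_0$ and $|x^*-x_0|\le t_0$ by Lemma~\ref{entrance}(a).
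\end{proof}

\section{Polynomials of Even Degree}

In this section $f$ is a monic polynomial of even degree $n\ge4$. Then $\mu$ extends to a polynomial in $(x,t)$, even in $t$, with $\mu(\cdot,0)=f$. If $\mu(\cdot,t_0)$ is convex, it is strictly convex and its minimizer gives an entrance of type (E1). Only finitely many windows in $\Sigma$ have an end in $\cE$. Hence all but finitely many of the values $t_0$ in Proposition~\ref{convex} can be used in Step~1.

\subsection{The size of the trajectory}

\begin{theorem}[Polynomials]\label{poly}
Start Algorithm~\ref{algo} at an entrance of type {\rm(E1)}. Then it returns a global minimizer of $f$, and its trajectory has the following properties.
\begin{itemize}
\item[(a)] Its length in the $(x,t)$-plane is at most $\sqrt2\,n\,t_0$.
\item[(b)] It contains at most $(n-1)(n-2)/2$ points with $t>0$ and $\mu_{xx}=0$. Near each of its other points with $t>0$, it is the graph of a solution of the differential equation in \eqref{oldODE}.
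\item[(c)] The number of its arcs is at most the largest odd integer not exceeding $n^2/4$. This bound is attained for every even $n\ge4$.
\end{itemize}
\end{theorem}
\begin{proof}
Convergence follows from Theorem~\ref{main}. Let there be $p$ laps to the left of $x^*$ and $q$ to its right. Then $p+q\le n$. Both numbers are odd, since the signs of the laps alternate and $f$ is coercive.

(a) The arcs used are distinct, so the trajectory does not return to the entrance. By (E1), it does not return to the line $t=t_0$. As it ends at $t=0$, it lies in $\{t\le t_0\}$. Thus $a\in[x^*-2t_0,x^*]$ and $b\in[x^*,x^*+2t_0]$ throughout. On each arc $a$ is monotone, and for fixed $J$ its ranges on the different arcs $A(I,J)$ have disjoint interiors. So the total variation of $a$ is at most $2qt_0$. Likewise, that of $b$ is at most $2pt_0$. Now use $dx^2+dt^2=(da^2+db^2)/2$.

(b) The polynomials $\mu_x$ and $\mu_{xx}$ have degrees $n-1$ and $n-2$, and leading forms
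\[
\frac{b^n-a^n}{b-a}\qquad\text{and}\qquad n\,\frac{b^{n-1}-a^{n-1}}{b-a}.
\]
These forms have no common complex zero other than $a=b=0$. Hence $\mu_x$ and $\mu_{xx}$ have no common factor. By B\'ezout's theorem they have at most $(n-1)(n-2)$ common zeros, and by evenness at most half of these have $t>0$. The second statement is the implicit function theorem.

(c) There are at most $pq$ straddling arcs, and $pq$ is odd and at most $n^2/4$. To attain the bound, take $p=q=n/2$ if $n/2$ is odd, and $p=n/2+1$, $q=n/2-1$ otherwise. The Chebyshev polynomial $T_n$ has nondegenerate critical points $y_1<\dots<y_{n-1}$, with $T_n(y_i)=(-1)^i$. Choose $g$ of degree at most $n-2$ with
\[
g(y_i)=0\ \ (i<p),\qquad g(y_p)=-1,\qquad g(y_i)=-(-1)^i\ \ (i>p).
\]
For small $\eta>0$, the critical values of $T_n+\eta g$ are $(-1)^i+\eta g(y_i)+O(\eta^2)$. Let $f$ be the monic multiple of this polynomial. Its $p$th critical point is its unique global minimizer $x^*$. For each lap $I$ to the left of $x^*$, the interior of $f(I)$ contains the set $K$ of critical values attained to the right of $x^*$.

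Take $t_0$ so large that the level of the entrance exceeds all critical values. As $a$ travels from $a_0$ to $x^*$, it crosses each left lap $I$ (the leftmost one from $a_0$ onwards). During such a crossing, with $a$ in the interior of $I$, the level takes values above all of $K$ and values below all of $K$. At the former, $b$ is interior to the rightmost lap; at the latter, it is interior to $J^*$. So $b$ visits the interior of every right lap while $a$ is interior to $I$. All $pq$ arcs are therefore used.
\end{proof}

\subsection{Turning points cannot be avoided}

Two global minimizers of a quartic have the same curvature \cite[Lemma~3]{ABK}. In higher degree the curvatures can differ, and we use this to make the trajectory turn back.

\begin{theorem}[Breakdown of the Monotone Method]\label{fold}
For every even $n\ge6$ there is a nonempty open set $U$ of monic polynomials of degree $n$ with the following property. If $f\in U$ and $\mu(\cdot,t_0)$ is convex, there is no continuous $x:(0,t_0]\to\R$ with $\mu_x(x(t),t)=0$ for all $t$.
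\end{theorem}
\begin{proof}
Put $m:=(n-4)/2\ge1$ and $f_0(x):=x^2(x-1)^2(1+x^2)^m$. Its global minimizers are $0$ and $1$, with $f_0''(0)=2$ and $f_0''(1)=2^{m+1}$. Also $f_0'<0$ on $(-\infty,0)$.

{\sc Step 1:} We bound $t_0$ from below. For $f_0$, the function $\mu(\cdot,t)$ is nonconvex for each $t\in[0,1/2]$. This is clear for $t=0$. For $0<t<1/2$ we have $t<1-t$ and $\mu_x(t,t)>0>\mu_x(1-t,t)$. For $t=1/2$, the function
\[
\mu_x(\tfrac12+y,\tfrac12)=f_0(1+y)-f_0(y)=(2^m-1)y^2+O(y^3)
\]
is not monotone. So for each $t\in[0,1/2]$, $\mu_{xx}(\cdot,t)$ is negative somewhere. By compactness, there are $\delta>0$ and an open neighbourhood $V$ of $f_0$ among the monic polynomials of degree $n$ such that $\mu(\cdot,t)$ is nonconvex whenever $f\in V$ and $0\le t\le1/2+\delta$.

{\sc Step 2:} We construct $U$. For small $h>0$, let $a_h<0$ and $b_h<1$ be the solutions of $f_0=h$ near $0$ and $1$. As $h\to0$,
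\[
f_0'(a_h)\sim-2\sqrt h,\qquad f_0'(b_h)\sim-2^{1+m/2}\sqrt h,\qquad b_h-a_h\to1.
\]
Fix a sufficiently small $h$ and put $\beta:=b_h$. After shrinking $V$, every $f\in V$ has nondegenerate local minimizers $u<\beta$ near $0$ and $v$ near $1$, has no global minimizer elsewhere, and satisfies $f'<0$ on $(-\infty,u)$. By the implicit function theorem we can also ensure that there is $\alpha<u$ with
\begin{equation}\label{steep}
f(\alpha)=f(\beta),\qquad f'(\beta)<f'(\alpha)<0,\qquad \beta-\alpha<1+2\delta.
\end{equation}
The set $U:=\{f\in V:f(u)<f(v)\}$ is open. It contains $f_0(x)+\varepsilon x$ for small $\varepsilon>0$.

{\sc Step 3:} Let $f\in U$, so that $u$ is its unique global minimizer. For $b\ge u$, let $a(b)$ be the only point of $(-\infty,u]$ with $f(a(b))=f(b)$, and put $\tau(b):=(b-a(b))/2$. The function $\tau$ is continuous and tends to $\infty$ with $b$. If $\mu(\cdot,t_0)$ is convex, Step~1 and \eqref{steep} give
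\[
\tau(\beta)<t_0,\qquad \tau'(\beta)=\tfrac12\big(1-f'(\beta)/f'(\alpha)\big)<0.
\]
By (E1), the equation $\tau(b)=t_0$ has only one solution $b_0$, so $b_0>\beta$.

Suppose that $x(\cdot)$ exists, and put $b(t):=x(t)+t$. By Theorem~\ref{bracket}, $x(t)-t<u<b(t)$. Hence $\tau(b(t))=t$, and $b(t)\to u$ as $t\to0$. Thus $b(\cdot)$ is continuous and injective, and maps $(0,t_0]$ increasingly onto $(u,b_0]$. Its inverse $\tau$ is then increasing on $(u,b_0]$, contrary to $\tau'(\beta)<0$.
\end{proof}

\section{Trajectory Methods with Other Regularizations}

We now ask whether other averages would serve as well, and whether there is an analogue in several variables. Let $n\ge4$ be even, and let $\cP_n$ be the space of real polynomials of degree at most $n$ on $\R^d$. A {\em kernel} is the law of a random vector $\xi\in\R^d$ which is not almost surely constant and satisfies $\Ex|\xi|^n<\infty$. It defines the regularization
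\[
F(x,t):=\Ex f(x+t\xi),\qquad f\in\cP_n.
\]
The uniform law on $[-1,1]^d$ gives the Steklov function of \cite{ABK,BK}, and the normal law gives Gaussian smoothing.

The obstruction is that the global minimizer jumps when two wells exchange depths, whereas the end of a regular curve moves continuously. To make this precise, fix a unit vector $e$ and put
\[
f_e(x):=|x|^2|x-e|^2(1+|x|^2)^{(n-4)/2}.
\]
Its global minimizers $0$ and $e$ are nondegenerate. Its leading form $|x|^n$ has Hessian at least $n|x|^{n-2}\,\mathrm{Id}$. Hence every sufficiently small open ball $V\subset\cP_n$ centred at $f_e$ has the following properties. Each $f\in V$ has distinct nondegenerate local minimizers $u(f)$ near $0$ and $v(f)$ near $e$, depending smoothly on $f$, and has no global minimizer elsewhere. Its leading form is at least $|x|^n/2$. Finally, there is $C>0$ such that
\begin{equation}\label{hess}
\nabla^2f(y)\succeq(|y|^{n-2}-C)\,\mathrm{Id}\qquad(f\in V,\ y\in\R^d).
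\end{equation}
For $f\in V$, put $H_f:=\{g\in\cP_n:g(u(f))=g(v(f))\}$.

We use the parametric transversality theorem \cite[Chapter~2, \S3]{GP} in the following form. Let $X$ be a manifold with boundary and $M$ a manifold without boundary. If a smooth map $\Phi:M\times X\to\R^d$ and its restriction to $M\times\partial X$ are submersions, then for almost every $f\in M$, zero is a regular value of both $\Phi(f,\cdot)$ and its restriction to $\partial X$.

\begin{lemma}[Obstruction]\label{obstruction}
Let $X:=\R^d\times[0,t_0]$, and let $\Phi:V\times X\to\R^d$ be smooth, with $\Phi(f,x,0)=\nabla f(x)$. Write $\Phi_f:=\Phi(f,\cdot,\cdot)$. Assume that
\begin{itemize}
\item[(i)] the zeros of $\Phi_f$ lie in a bounded set independent of $f$;
\item[(ii)] $\Phi_f(\cdot,t_0)$ has exactly one zero, and its Jacobian there is invertible;
\item[(iii)] at every $(f,x,t)$, the partial derivative $D_f\Phi$ maps $H_f$ onto $\R^d$.
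\end{itemize}
Let $\Gamma_f$ be the component of $\Phi_f^{-1}(0)$ that meets $t=t_0$. Then, for all $f$ in a nonempty open subset of $V$, $\Gamma_f$ is a smooth curve with exactly one point $(z_f,0)$ on $t=0$, and $z_f$ is not a global minimizer of $f$.
\end{lemma}
\begin{proof}
Put $\Delta(f):=f(v(f))-f(u(f))$. Since $\nabla f$ vanishes at both points, the derivative of $\Delta$ is the nonzero functional $g\mapsto g(v(f))-g(u(f))$. So $M:=\Delta^{-1}(0)$ is a smooth hypersurface containing $f_e$, with tangent spaces $H_f$. By (iii) and transversality, there is $f_1\in M$ such that zero is a regular value of $\Phi_{f_1}$ and of its restriction to $\partial X$. By (i) and compactness, the same holds for all $f\in V$ near $f_1$.

For these $f$, the set $\Phi_f^{-1}(0)$ is a compact one-dimensional manifold whose boundary is its intersection with $\partial X$. By (ii), exactly one boundary point lies on $t=t_0$. Hence $\Gamma_f$ is a curve with two ends, and the other end $(z_f,0)$ is its only point on $t=0$.

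Let $0<r<|u(f_1)-v(f_1)|/3$ be smaller than the distance from $\Gamma_{f_1}$ to any other component of $\Phi_{f_1}^{-1}(0)$. Let $O$ be the open $r$-neighbourhood of $\Gamma_{f_1}$ in $X$, and let $O'\subset O$ be a smaller open neighbourhood whose points on $t=0$ are all within $r$ of $(z_{f_1},0)$. The map $\Phi_{f_1}$ has no zero on the compact boundary of $O'$ relative to $X$. For $f$ near $f_1$, neither has $\Phi_f$, and the zero in (ii) lies in $O'$ by the implicit function theorem. Therefore $\Gamma_f\subset O'$, and $|z_f-z_{f_1}|\le r$.

At least one of $u(f_1)$ and $v(f_1)$ is farther than $r$ from $z_{f_1}$. Suppose it is $v(f_1)$; in the other case, reverse the sign of $\Delta$. The polynomials $f$ near $f_1$ with $\Delta(f)<0$ form a nonempty open set. For each of them the only global minimizer is $v(f)$, and $v(f)\ne z_f$.
\end{proof}

\begin{theorem}[Classification of Kernels]\label{kernel}
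Let $n\ge4$ be even, and let $\xi$ define a kernel on $\R^d$.
\begin{itemize}
\item[(a)] Suppose that $d=1$ and that the moments of $\xi$ of orders $1,\dots,n-1$ are those of the uniform law on some interval. Then, for every monic $f$ of degree $n$ and all large $t_0$, a path in $\{F_x=0,\ t\ge0\}$ joins the minimizer of $F(\cdot,t_0)$ to a point $(x^*,0)$, where $x^*$ is a global minimizer of $f$.
\item[(b)] In every other case, there are $t_0>0$ and a nonempty open set $U\subset\cP_n$ of coercive polynomials with the following property. For $f\in U$, the function $F(\cdot,t)$ is strongly convex for all $t\ge t_0$. The component of $\{\nabla_xF=0,\ t\ge0\}$ containing its minimizers is a smooth curve with exactly one point $(z,0)$ on $t=0$, and $z$ is not a global minimizer of $f$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let the interval be $[c-r,c+r]$, where $r>0$. Since $f'$ has degree $n-1$, we have $F_x(x,t)=\Ex f'(x+t\xi)=\mu_x(x+ct,rt)$. The change of variables $(x,t)\mapsto(x+ct,rt)$ fixes each point of $t=0$. Now apply Proposition~\ref{convex} and Theorem~\ref{main}.

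(b) The covariance matrix $\Cov\xi$ is nonzero. If $d\ge2$, choose $e$ so that $ee^T$ is not a multiple of $\Cov\xi$. Then take $V$ so small that the same holds for $(v-u)(v-u)^T$, where $u=u(f)$, $v=v(f)$ and $f\in V$. If $d=1$, take $e=1$. We verify the hypotheses of Lemma~\ref{obstruction} for the polynomial map $\Phi(f,x,t):=\Ex\nabla f(x+t\xi)$.

By \eqref{hess} and Jensen's inequality,
\[
\nabla_x^2F(x,t)\succeq\big((t^2\operatorname{tr}\Cov\xi)^{(n-2)/2}-C\big)\,\mathrm{Id}.
\]
So there is $t_0$ such that $\nabla_x^2F\succeq\mathrm{Id}$ for all $t\ge t_0$ and $f\in V$. This gives (ii), and shows that the stationary points with $t\ge t_0$ form a smooth graph over $t$. Euler's identity for the leading form gives $x\cdot\Phi(f,x,t)\ge n|x|^n/2-O(|x|^{n-1})$ as $|x|\to\infty$, uniformly in $f\in V$ and $t\in[0,t_0]$. This gives (i).

Suppose that (iii) fails at $(f,x,t)$. Then, for some vector $\omega\ne0$, the functional $g\mapsto\Ex\,\omega\cdot\nabla g(x+t\xi)$ vanishes on $H_f$. Consequently there is $\lambda\in\R$ with
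\[
\Ex\,\omega\cdot\nabla g(x+t\xi)=\lambda\,\big(g(v)-g(u)\big)\qquad(g\in\cP_n).
\]
Taking $g$ linear shows that $\omega=\lambda(v-u)$. The right-hand side therefore equals $\int_0^1\omega\cdot\nabla g(u+s(v-u))\,ds$. The operator $\omega\cdot\nabla$ maps $\cP_n$ onto $\cP_{n-1}$, so
\begin{equation}\label{moments}
\Ex P(x+t\xi)=\int_0^1P\big(u+s(v-u)\big)\,ds\qquad(P\in\cP_{n-1}).
\end{equation}
Comparing covariances gives $t^2\Cov\xi=(v-u)(v-u)^T/12$, and in particular $t\ne0$. For $d\ge2$, this contradicts the choice of $V$. For $d=1$, \eqref{moments} says that the first $n-1$ moments of $\xi$ are those of the uniform law between $(u-x)/t$ and $(v-x)/t$, which is case (a). So (iii) holds, and the lemma completes the proof.
\end{proof}

\begin{corollary}[Uniqueness of the Steklov Kernel]
Let $d=1$. For $n=4$, case {\rm(a)} holds exactly when the third central moment of $\xi$ vanishes. The Gaussian kernel falls under case {\rm(b)} for every even $n\ge6$. A kernel falls under case {\rm(a)} for all even $n\ge4$ if and only if it is uniform on an interval.
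\end{corollary}
\begin{proof}
The mean and variance determine the interval in (a). A uniform law has third central moment zero and kurtosis $9/5$, while the Gaussian kurtosis is $3$. A compactly supported law is determined by its moments.
\end{proof}

\begin{remark}
Lemma~\ref{obstruction} also applies to the quadratic regularization $f(x)+t|x|^2/2$, with $\Phi=\nabla f(x)+tx$ and $t_0=C+1$. Conditions (i) and (ii) follow as above. Condition (iii) is the case $t=0$ of the preceding computation. So the failure found in \cite{ABK15} occurs on an open set in every even degree $n\ge4$, and passing turning points does not cure it.
\end{remark}

\section{Examples}

\subsection{A quartic with two global minimizers}

For $f(x)=(x^2-1)^2$, a case excluded in \cite[Theorem~3]{ABK}, we have $\mu_x=4x(x^2+t^2-1)$. Starting from $t_0>1$, the trajectory descends the line $x=0$ to $(0,1)$, where both ends of the window are minimizers. Going straight on would lead to the local maximizer. The switch selects the circle $x^2+t^2=1$ instead, and Algorithm~\ref{algo} follows it to $(1,0)$.

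\subsection{A sextic that misleads Gaussian smoothing}

Let $f(x)=x^6-3x^4+2x^2$, whose global minimizers are $\pm x^*$ with $x^*=(1+1/\sqrt3)^{1/2}$. For a standard normal $\xi$,
\[
F_x(0,t)=0,\qquad F_{xx}(0,t)=90t^4-36t^2+4>0\qquad(t\ge0).
\]
Gaussian continuation thus runs along $x=0$, meets no singularity, and returns a local minimizer that is not global. The Steklov trajectory also starts along $x=0$. There $\mu_{xx}(0,t)=f'(t)/t$, which vanishes at $t=x^*$. Algorithm~\ref{algo} leaves the axis at that point and ends at $(x^*,0)$.

\section{Conclusion}

Once it is continued through its singular points, the Steklov trajectory reaches a global minimizer of every coercive piecewise monotone function of one variable. The continuation is necessary from degree six on. Among smoothing kernels, only the uniform one gives this guarantee for polynomials of all even degrees, and none gives it in higher dimension. A multivariate method with the same guarantee, of the kind sought in~\cite{ABK,BK}, would thus have to do more than follow the stationary points of an average.

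Our results concern exact trajectories. The two ends of the window together sweep the whole initial interval, and we make no claim that following them is faster than other univariate methods. The error and cost of a discretization of \eqref{newODE} remain to be studied.

\end{document}
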